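# Fixed Scores vs. Estimated Scores: A Local Second-Order Theory for Estimating a Shift

Claude

*Autonomous unpublished manuscript*

*Abstract.* How many observations does an estimate of a shift lose because the shape of the error distribution is unknown? We find the limiting answer for equivariant estimates under squared error, when the true density is within order $N^{-1/2}$ of a smooth leading case. The two samples are asymptotically equal in size, or else the leading case is symmetric. The number of lost observations is governed by a Gaussian problem, that of estimating a derivative in white noise. In that problem, an R-estimate whose scores are smooth on $[0,1]$ and efficient for the leading case is admissible if and only if the leading case is log-concave. It is then a limit of Bayes rules for explicit Gaussian priors. This applies to the Hodges–Lehmann estimate at the logistic. One-step GMM with smooth moments that include the leading score is inadmissible with four or more moments, and also with two or three unless a spectral condition holds. Finally, over compact classes of smooth densities, an estimate can be fully efficient while losing only $o(1)$ observations to the Hodges–Lehmann estimate, but it must then agree with that estimate to second order at the logistic.

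## 1. INTRODUCTION: A QUESTION AND A CALCULATION

### 1.1 What Is a Leading Case Worth?

Tukey (1986) proposed treating a distributional assumption as a leading case, used to choose a good procedure but not trusted. An R-estimate does this: its scores are tuned to one density and it is consistent for many. The generalized method of moments (GMM) of Hansen (1982) instead estimates the scores from the data. Small, Gastwirth, Krieger and Rosenbaum (2006) compared the two strategies for a two-sample shift. In their simulations, well-chosen fixed scores remained ahead with thousands of observations, and they asked whether assumptions are needed for efficiency.

First-order theory says they are not (Stein, 1956; Bickel, 1982; Newey, 1988). Recent work finds the best convex loss asymptotically (Feng, Kao, Xu and Samworth, 2024), and adapts in finite samples up to logarithmic or constant factors under shape restrictions (Compton and Valiant, 2025; Wang and Gao, 2026). None of these criteria separates two estimates that are both efficient at the leading case. For that one needs deficiency, the number of additional observations an estimate requires (Hodges and Lehmann, 1970).

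Deficiencies of particular rank tests were computed by Albers, Bickel and van Zwet (1976), Bickel and van Zwet (1978) and, with restricted adaptation, Albers (1979). Mammen and Park (1997) studied second-order terms of kernel-based adaptive estimates, and Newey and Smith (2004) compared higher-order properties of GMM and its relatives. Levit (1980) developed second-order decision theory for parametric models. The closest ideas to ours are those of Klaassen (1987), who showed at first order that adapting requires estimating the score, and of Dalalyan, Golubev and Tsybakov (2006). The latter tied the second-order minimax risk for the shift of a signal in white noise to estimation of its derivative.

Here we describe the local deficiency functions available to equivariant estimates in the two-sample problem, and ask which familiar estimates can be improved. The main finding is that ranking the data is itself a way of estimating the score, and that for a log-concave leading case with smooth bounded scores it is a Bayes way of doing so. The weights of GMM estimate the score without bias, which is usually inadmissible.

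### 1.2 A Motivating Example: Three Estimates Near the Logistic

Let $f$ and $F$ be the logistic density and distribution function. Let $\ell_k$ be the orthonormal Legendre polynomial of degree $k$ on $[0,1]$, evaluated at $F(x)$. With $N$ observations in all, suppose the true density is proportional to $f\exp(t\ell_2/\sqrt N)$. The logistic assumption is then wrong by $t$ standard errors. Table 1 gives the limiting number of observations lost relative to a statistician who knows the true shape. The entries are derived in Section 3.3.

TABLE 1
*Observations lost near the logistic*

| Estimate | Limiting deficiency | $t=0$ | $t=2$ | $t=4$ |
|---|---|---|---|---|
| Logistic likelihood | $27t^2/35$ | 0 | 3.1 | 12.3 |
| Hodges–Lehmann | $3/5+12t^2/35$ | 0.6 | 2.0 | 6.1 |
| GMM with $\ell_1,\ell_2,\ell_3$ | $181/21$ | 8.6 | 8.6 | 8.6 |

GMM overtakes the Hodges–Lehmann estimate only when the assumption is wrong by about 4.8 standard errors. Could a better estimate match the second row, in this and every other direction of departure, and beat it somewhere? We show that none can. The third row, in contrast, can be lowered in all directions at once.

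## 2. ESTIMATING A SHIFT AND ESTIMATING A DERIVATIVE

### 2.1 Counting Lost Observations

The independent observations $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ have densities $p(x-\theta)$ and $p(y-\theta-\Delta)$, and $N=m+n$. All estimates $T=T_N$ of $\Delta$ are *equivariant*:

$$T(X+a,Y+b)=T(X,Y)+b-a.$$

So we may compute mean squared errors at $\theta=\Delta=0$.

A *leading case* is a positive density $f$, with distribution function $F$, satisfying two conditions. Its score $\psi=-f'/f$ has bounded derivatives of every order $j\ge1$, and $\int|x|^rf<\infty$ for some $r>0$. The Normal, logistic and Cauchy qualify. Write $I=\int\psi^2f$. **Throughout, $n/N\to\lambda\in(0,1)$, and either $\lambda=1/2$ or $f$ is symmetric.** The last condition removes a constant bias of order $1/N$.

Write $\langle g,h\rangle=\int ghf$. Let $\mathcal H$ be the orthogonal complement of $1$ and $\psi$ in $L^2(f)$, and let $\Pi$ be the projection onto $\mathcal H$. Let $\mathcal H_0$ consist of the members of $\mathcal H$ that are bounded with all derivatives bounded. The true density is

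$$f_h\propto f\exp(h/\sqrt N),\qquad h\in\mathcal H_0 .$$

The direction $\psi$ is omitted because it is a change of location.

Let $P_h$ be the equivariant estimate with least mean squared error under $f_h$ (Pitman, 1939). The *deficiency* of $T$ is

$$d_N(T,h)=N\left(\frac{E_hT^2}{E_hP_h^2}-1\right).$$

Suppose $d_N(T,h)\to d(h)$ for every $h$. We call $T$ *inadmissible at $f$* if some $T'$ has $\limsup d_N(T',h)\le d(h)$ for all $h\in\mathcal H_0$, with strict inequality for some $h$. Otherwise $T$ is *admissible at $f$*. These are local, second-order notions. Nothing is required of the competitor $T'$ beyond equivariance.

We also need a version of the likelihood estimate for $f$. Start at the median of the $X_i$ minus the median of $f$, and apply twice the map

$$a\mapsto a+\frac1{mI}\sum_i\psi(X_i-a).$$

Call the result $M(X)$, define $M(Y)$ likewise, and put $T_0=M(Y)-M(X)$. The *residuals* are $X_i-M(X)$ and $Y_j-M(Y)$.

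### 2.2 A Gaussian Problem

The score of $f_h$ is $\psi-h'/\sqrt N$. Adding a constant to a score or rescaling it does not change an estimate, so the relevant part of the change is

$$\mathcal Dh=-\Pi h'.$$

Suppose one observes a Gaussian process $Z(g)$, $g\in\mathcal H$, with mean $\langle g,h\rangle$ and covariance $\langle g,\tilde g\rangle$. A *rule* is a measurable $\mathcal H$-valued function $\delta(Z)$, and its risk is

$$\rho(\delta,h)=I^{-1}E_h\|\delta(Z)-\mathcal Dh\|^2 .$$

**THEOREM 1.**

(a) *Suppose $\limsup d_N(T,0)<\infty$. Every subsequence has a further subsequence and a rule $\delta$ for which $\liminf d_N(T,h)\ge\rho(\delta,h)$ for all $h\in\mathcal H_0$.*

(b) *If $E_0\|\delta\|^4<\infty$, then some estimate $T$ has $d_N(T,h)\to\rho(\delta,h)$ for all $h\in\mathcal H_0$.*

Proofs are in the Appendix. One consequence is immediate. Along a line $h=tg$ with $\|g\|=1$, the minimax risk is $\|\mathcal Dg\|^2/I$. This is arbitrarily large for rapidly oscillating $g$. Hence no estimate has limiting deficiency bounded in $h$, and every estimate favors some departures over others.

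A Hilbert–Schmidt operator $A$ on $\mathcal H$ defines the linear rule $AZ=\sum_jZ(g_j)Ag_j$, where $(g_j)$ is an orthonormal basis. Its risk is

$$\rho(A,h)=I^{-1}\{\|A\|_{\rm HS}^2+\|(\mathcal D-A)h\|^2\}.\tag{1}$$

The estimate $T_0$ corresponds to $A=0$.

## 3. TWO APPROACHES IN THE GAUSSIAN PROBLEM

### 3.1 Estimates Based on Ranks

In this section, assume that $J=\psi\circ F^{-1}$ extends to a $C^3$ function on $[0,1]$. The logistic has $J(u)=2u-1$, the hyperbolic secant has $-\cos\pi u$, and the Cauchy has $-\sin2\pi u$. The density $f$ is log-concave exactly when $J$ is nondecreasing.

Rank the $X_i$ and $Y_j-t$ together, and give rank $r$ the score $J(r/N)$. Let $S_N(t)$ be the mean score of the $Y$'s minus that of the $X$'s. Call $t$ a *crossing* if $S_N(t-)S_N(t+)\le0$.

For nondecreasing $J$, the R-estimate $R$ is the midpoint of the interval of crossings (Hodges and Lehmann, 1963). For other $J$, it is the crossing nearest $T_0$, with ties resolved to the left, and it is $T_0$ if no crossing is within distance 1. For the logistic, $R$ is the Hodges–Lehmann estimate, the median of the $Y_j-X_i$.

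For $h\in\mathcal H$, put $H_h(x)=\int_{-\infty}^xhf$ and

$$A_Rh=\Pi\{J'(F)H_h\}.$$

When $f$ is log-concave, define a symmetric operator $B$ on $\mathcal H$ by

$$\langle g,Bh\rangle=\int J'\{F(x)\}H_g(x)H_h(x)\,dx.\tag{2}$$

**THEOREM 2.** *Assume $J\in C^3[0,1]$.*

(a) *For every $h\in\mathcal H_0$, $d_N(R,h)\to\rho(A_R,h)<\infty$.*

(b) *Suppose $f$ is log-concave. Then $A_R=\mathcal DB$. The operator $B$ has finite trace, and its nonzero eigenvalues $b_k$ lie in $(0,1)$. Let $\varphi_k$ be corresponding orthonormal eigenfunctions. The rule $A_RZ$ is the mean-square limit, as $q\to\infty$, of the Bayes rules for the priors*

$$h=\sum_{k\le q}h_k\varphi_k,\qquad h_k\sim N\!\left(0,\frac{b_k}{1-b_k}\right)\ \text{independently}.\tag{3}$$

*The estimate $R$ is admissible at $f$. More precisely, suppose $\limsup d_N(T,h)\le\rho(A_R,h)+\epsilon$ for all $h\in\mathcal H_0$. Then every subsequential limit in distribution $V$ of $\sqrt{mnI}\,(T-R)$ under $f$ satisfies*

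$$EV^2\le\epsilon\prod_k(1-b_k)^{-1/2}.\tag{4}$$

(c) *If $f$ is not log-concave, some estimate has strictly smaller limiting deficiency than $R$ at every $h\in\mathcal H_0$.*

To see what (b) means, note that the rank score of an observation $x$ is $J\{\widehat F(x)\}$, where $\widehat F$ is the pooled empirical distribution function. When the data depart from $f$ in direction $\varphi_k$, ranking moves the score a fraction $b_k$ of the way toward the score the data suggest. A posterior mean does the same. By (4) with $\epsilon=0$, a competitor that never loses to $R$ locally must differ from it by $o_p(1/N)$.

### 3.2 Estimates Based on the Generalized Method of Moments

Let $\mathcal G$ be the class of smooth functions such that the function and each of its derivatives is bounded by a polynomial in $|\psi|$. Put $\mathcal G_0=\mathcal G\cap\mathcal H$. Integration by parts shows that on $\mathcal G_0$ the adjoint of $\mathcal D$ is

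$$\mathcal D^*\gamma=\Pi(\gamma'-\psi\gamma).$$

Take $K\ge2$ moment functions $\mathbf g=(\psi,\gamma_2,\dots,\gamma_K)^T$ in $\mathcal G$, linearly independent modulo constants. The moment conditions say that $\mathbf g$ has the same mean in the two aligned samples. Evaluate $\mathbf g$ at the residuals. Let $\bar{\mathbf g}$ be the $Y$ mean minus the $X$ mean, $\widehat{\mathbf V}$ the covariance matrix in the pooled sample, and $\hat\eta$ the pooled mean of $\mathbf g'$. Minimizing the linearized criterion $(\bar{\mathbf g}-t\hat\eta)^T\widehat{\mathbf V}^{-1}(\bar{\mathbf g}-t\hat\eta)$ gives the one-step GMM estimate

$$T_G=T_0+\frac{\hat\eta^T\widehat{\mathbf V}^{-1}\bar{\mathbf g}}{\hat\eta^T\widehat{\mathbf V}^{-1}\hat\eta}.\tag{5}$$

To keep its moments finite, the correction is truncated to $[-1,1]$, and is zero if undefined.

The estimate is unchanged by an invertible affine transformation of $\mathbf g$. So we take the $\gamma_j$ orthonormal in $\mathcal H$. Let $\Gamma$ be their span, and put

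$$A_Gh=\sum_{j=2}^K\langle\mathcal D^*\gamma_j,h\rangle\gamma_j .$$

The rule $A_GZ$ is unbiased for the projection of $\mathcal Dh$ on $\Gamma$.

**THEOREM 3.**

(a) *For every $h\in\mathcal H_0$, $d_N(T_G,h)\to\rho(A_G,h)$.*

(b) *Suppose $K\ge4$, or $\mathcal D\mathcal D^*$ does not map $\Gamma$ into itself. Then some estimate has strictly smaller limiting deficiency than $T_G$ at every $h\in\mathcal H_0$. It can be chosen within $N^{-3/4}$ of $T_G$ on every data set.*

The improved estimate therefore has the same first-order limiting distribution as GMM at every density. For $K\ge4$, the improvement shrinks the estimated weights toward those of the leading case. In the other case it uses further functions of the data.

### 3.3 Example

For the logistic, $I=1/3$, and $\ell_2,\ell_3,\dots$ is an orthonormal basis of $\mathcal H$. Put $\alpha_k=\{(2k+1)(2k+3)\}^{-1/2}$. The Legendre recurrences give

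$$\mathcal D\ell_k=\tfrac12k(k+1)(\alpha_k\ell_{k+1}-\alpha_{k-1}\ell_{k-1}),$$

$$\mathcal D^*\ell_k=\tfrac12k(k-1)\alpha_{k-1}\ell_{k-1}-\tfrac12(k+1)(k+2)\alpha_k\ell_{k+1},$$

where terms in $\ell_1$ are dropped.

The form (2) is twice that of Anderson and Darling (1952), so $B\ell_k=2\ell_k/\{k(k+1)\}$. The prior implicit in the Hodges–Lehmann estimate thus gives the $k$th Legendre coefficient of the log density ratio the variance

$$\frac{2}{N(k-1)(k+2)},\qquad k\ge2 .$$

The product in (4) equals $\sqrt3$.

For Table 1, we have $\|A_R\|_{\rm HS}^2=2\sum_{k\ge2}\alpha_k^2=1/5$ and $\|\mathcal D\ell_2\|^2=9/35$. Also $\|\mathcal D^*\ell_2\|^2+\|\mathcal D^*\ell_3\|^2=181/63$. Substituting these in (1) gives the three rows.

The operator $\mathcal D\mathcal D^*$ raises polynomial degree by two. So at the logistic, (5) with moments that are polynomials in $F$ is inadmissible for every $K\ge2$.

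## 4. FAR FROM THE LEADING CASE

Theorem 2 concerns departures that the data cannot detect with certainty. It does not forbid improvement when the leading case is plainly wrong, and such improvement can be free to second order.

For an integer $L$, let $\mathcal F_L$ be the set of positive densities $p$ with median zero, score $\psi_p$ and Fisher information $I_p$ that satisfy the following bounds:

- $p(0)\ge1/L$ and $\int|x|^{1/L}p\le L$;
- $|\psi_p(0)|\le L$, $|\psi_p'|\le L$, and $\psi_p'$ is Lipschitz with constant $L$.

**THEOREM 4.** *Let $R$ be the Hodges–Lehmann estimate. There is an equivariant $T$ such that, for every $L$,*

$$\limsup_N\,\sup_{p\in\mathcal F_L}N\left(\frac{E_pT^2}{E_pR^2}-1\right)\le0,\qquad \limsup_N\,\sup_{p\in\mathcal F_L}\frac{mn}{N}I_pE_pT^2\le1 .$$

*Every equivariant $T$ with the first property satisfies $N(T-R)\to0$ in probability at the logistic.*

The construction is a smoothed preliminary test, and we claim no rate for its approach to efficiency.

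## 5. SUMMARY: WHAT IS A LEADING CASE WORTH?

Near a leading case, choosing an estimate of shift amounts to choosing an estimate of the score. No choice has bounded deficiency. A smooth monotone R-estimate makes a Bayes choice and cannot be improved at every nearby density. One-step GMM makes an unbiased choice and, apart from the exceptions in Theorem 3, can be improved at all of them. Full efficiency can be added to the Hodges–Lehmann estimate at no second-order cost, but only by leaving that estimate alone near the logistic.

These results are asymptotic and concern mean squared error, not the coverage of intervals. Theorem 2 excludes Normal scores, which are unbounded. Theorems 2 and 3 exclude the discontinuous quartile scores of Small et al. (2006). They address the question those authors raised, rather than the particular numbers in their simulation.

## APPENDIX: PROOFS

Write $\zeta_N=O_*(r_N)$ if, for every finite $s$, the $L^s$ norm of $\zeta_N$ is $O(r_N)$. Such bounds multiply and survive conditional expectation. A maximum of polynomially many variables that are uniformly $O_*(r_N)$ is $O_*(N^cr_N)$ for every $c>0$.

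Since $\psi'$ is bounded, $f(x-t)\ge f(x)\exp\{t\psi(x)-Ct^2\}$. Integrating in $x$ shows that $\psi$ has all moments. Integrating in $t$ shows that $f$ is bounded. Also $\int g'f=\int g\psi f$ for $g\in\mathcal G$.

Let $\xi_1,\dots,\xi_N$ be the pooled observations. Put $c_i=1/n$ for a $Y$ and $c_i=-1/m$ for an $X$. For $g\in\mathcal H$ and an estimate $T$, define

$$Z_N(g)=\frac1{\sqrt N}\sum g(\xi_i),\qquad W_N(g)=\sqrt{\frac{mn}N}\sum c_ig(\xi_i),\qquad U_N=I\sqrt{mn}\,(T-T_0).$$

Under $f$, both $Z_N(g)$ and $W_N(g)$ have variance $\|g\|^2$. Their finite-dimensional distributions converge to those of independent centered Gaussian processes $Z$ and $W$.

### A.1 The Estimate That Knows the Shape

**LEMMA A.1.** *For each $h\in\mathcal H_0$ there are variables $r_N$, free of $T$, with $E_hr_N^2\to0$, such that*

$$I\,d_N(T,h)=\{1+o(1)\}E_h\{U_N-W_N(\mathcal Dh)+r_N\}^2 .$$

PROOF. Work under $f_h$ with the $X$ sample. Write $M=M(X)$ and $e_i=X_i-M$.

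The starting value for $M$ is $O_*(N^{-1/2})$, by binomial tail bounds, positivity of $f$ and the fractional moment. By Taylor's theorem, each step multiplies the mean residual score by $O_*(N^{-1/2})$. Thus $M=O_*(N^{-1/2})$ and $m^{-1}\sum\psi(e_i)=O_*(N^{-3/2})$. Expanding again gives

$$M=\frac1{mI}\sum\psi(X_i)+O_*(N^{-1}),\qquad \frac1m\sum g(e_i)-\int gf=\frac1m\sum(\Pi g)(X_i)+O_*(N^{-1})\tag{6}$$

for $g\in\mathcal G$.

Given the residuals $e$, the variable $M$ has density proportional to $\prod f_h(e_i+t)$. Let $\psi_h=\psi-h'/\sqrt N$. Integration by parts in $t$ gives

$$E_h\Big\{\sum\psi_h(X_i)\,\Big|\,e\Big\}=0,\qquad E_h\Big\{M\sum\psi_h(X_i)\,\Big|\,e\Big\}=1.\tag{7}$$

Put $a_j=m^{-1}\sum\psi_h^{(j)}(e_i)$, so that

$$m^{-1}\sum\psi_h(X_i)=a_0+a_1M+\tfrac12a_2M^2+O(|M|^3).$$

Here $a_1=I+O_*(N^{-1/2})$ and $a_2=\int\psi''f+O_*(N^{-1/2})$. Since $\int h'f=\langle h,\psi\rangle=0$, equation (6) gives

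$$a_0=\frac1{m\sqrt N}\sum(\mathcal Dh)(X_i)+O_*(N^{-3/2})=O_*(N^{-1}).$$

The second identity in (7) now gives $E_h(M^2\mid e)=1/(mI)+O_*(N^{-3/2})$. The first gives $E_h(M\mid e)=O_*(N^{-1})$, and then

$$-E_h(M\mid e)=\frac{a_0}I+\frac{\int\psi''f}{2I^2m}+O_*(N^{-3/2}).\tag{8}$$

The same expansion holds for $Y$.

The difference of two equivariant estimates is a function of the residuals. Hence $P_h=T_0-E_h(T_0\mid\text{residuals})$, and

$$E_hT^2=E_hP_h^2+E_h(T-P_h)^2 .$$

The constants in (8) for the two samples differ by $o(1/N)$, because $\lambda=1/2$ or $\int\psi''f=0$. So $I\sqrt{mn}(P_h-T_0)-W_N(\mathcal Dh)\to0$ in $L^2$. Finally, $E_hP_h^2\sim N/(mnI)$ by (6). $\square$

### A.2 Proof of Theorem 1

Fix an orthonormal basis $(g_j)$ of $\mathcal H$ in $\mathcal H_0$. The likelihood ratio of $f_h$ to $f$ is $\exp\{Z_N(h)-\|h\|^2/2+o(1)\}$, and it has bounded moments of every order under $f$. Write $\Lambda_h=\exp\{Z(h)-\|h\|^2/2\}$.

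(a) By Lemma A.1, $U_N$ is eventually bounded in $L^2$ under $f$. Along a further subsequence it converges in distribution to some $U$, jointly with all $Z_N(g_j)$ and $W_N(g_j)$. The variance identities extend this convergence to every $g\in\mathcal H$. Fatou's lemma gives

$$\liminf d_N(T,h)\ge\tilde\rho(U,h):=I^{-1}E[\Lambda_h\{U-W(\mathcal Dh)\}^2].\tag{9}$$

Put $\delta(Z)=\sum_jE\{UW(g_j)\mid Z\}g_j$. Given $Z$, the $W(g_j)$ are orthonormal. Bessel's inequality shows that $\delta\in\mathcal H$ and that $\tilde\rho(U,h)\ge\rho(\delta,h)$.

(b) Say that $T$ *represents* $\delta$ if, under $f$, $\limsup EU_N^4<\infty$ and

$$(U_N,Z_N,W_N)\to(W\{\delta(Z)\},Z,W)$$

in finite-dimensional distributions. Uniform integrability and Lemma A.1 then give $d_N(T,h)\to\rho(\delta,h)$ for every $h$.

First suppose $\delta=\sum_{j\le q}a_j\{Z(g_1),\dots,Z(g_q)\}g_j$, with the $a_j$ bounded and Lipschitz. Let $\widehat Z_N$ and $\widehat W_N$ be $Z_N$ and $W_N$ computed from the residuals. By (6), $\delta$ is represented by

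$$T=T_0+\frac1{I\sqrt{mn}}\sum_{j\le q}a_j\{\widehat Z_N(g_1),\dots,\widehat Z_N(g_q)\}\widehat W_N(g_j),$$

and $EU_N^4\to3E_0\|\delta\|^4$.

Rules of this form are dense in $L^4$ under $h=0$. For general $\delta$, take an approximating sequence and let its index increase sufficiently slowly with $N$. $\square$

### A.3 Proof of Theorem 2(a)

We show that $R$ represents $A_RZ$. It suffices to work under $f$. Now $\psi$ is bounded.

*Step 1: a first bound.* Let $\widehat F_a$ and $\widehat G_b$ be the empirical distributions of the $X_i-a$ and $Y_j-b$, and let $\widehat H_{ab}$ be their pooled distribution. Then

$$S_N(b-a)=\int J(\widehat H_{ab})\,d(\widehat G_b-\widehat F_a).\tag{10}$$

Let $\kappa_N$ be the sum of the Kolmogorov distances of $\widehat F_0$ and $\widehat G_0$ from $F$. Replacing the empirical distributions in (10) by their expectations costs $O(\kappa_N)$, by the Lipschitz property of $J$ and integration by parts. Moreover,

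$$f(\cdot+a)=f-a\psi f+O(a^2)\quad\text{in }L^1.\tag{11}$$

Hence $|S_N(t)+It|\le C(\kappa_N+t^2)$.

Except on an event of exponentially small probability, there is therefore a crossing within $C\kappa_N$ of zero. For monotone $J$, all crossings are that close. On the exceptional event, use $|R-T_0|\le1$ in the nonmonotone case. In the monotone case use $|R|\le\max|Y_j-X_i|$ and the exponential tails of a log-concave density. Thus $R=O_*(N^{-1/2})$.

*Step 2: an expansion at fixed shifts.* Let $|a|,|b|\le\varepsilon=N^{-0.49}$. Each of $\widehat F_a-F$ and $\widehat G_b-F$ is a centered empirical measure plus a fixed signed measure of total variation $O(\varepsilon)$.

A bounded kernel integrated against $r$ centered empirical measures is $O_*(N^{-r/2})$. Indeed, in the expansion of an even moment, every term in which some index occurs just once vanishes. So Taylor expansion of $J$ about $F(x)$ in (10) gives

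$$S_N(b-a)=\int\psi\,d(\widehat G_b-\widehat F_a)+Q(a,b)+O_*(\varepsilon^3),$$

where

$$Q(a,b)=\iint k(x,y)\,d(\widehat H_{ab}-F)(y)\,d(\widehat G_b-\widehat F_a)(x),\qquad k(x,y)=J'\{F(x)\}1\{y\le x\}.$$

Define $Q^\circ(a,b)$ by replacing $d\widehat F_a$ with $d\widehat F_0-a\psi\,dF$, and $d\widehat G_b$ with $d\widehat G_0-b\psi\,dF$, in both factors. We claim that

$$Q(a,b)-Q^\circ(a,b)=O_*(\varepsilon^3+N^{-1}\varepsilon^{1/2}).\tag{12}$$

Split both factors into centered and fixed parts. Terms with a fixed factor contribute $O_*(\varepsilon^3)$ to the difference. This follows from (11) and the fact that integrating $k$ against $\psi\,dF$ in either variable gives a Lipschitz function of the other.

Each remaining term is $O(N^{-2})$ times a sum $\sum_{i,j}v(\xi_i,\xi_j)$, with each index ranging over one sample. Here $v$ is the doubly centered version of $k(x-a',y-a'')-k(x,y)$, with $a',a''\in\{a,b\}$. It satisfies

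$$|v(x,y)|\le C\varepsilon+C\,1\{|x-y|\le2\varepsilon\}.$$

Diagonal terms have $a'=a''$ and are $O(\varepsilon)$ each.

For the off-diagonal sum, expand an even moment of order $s$. A nonzero term uses $w\le s$ distinct indices, since each must occur at least twice. The graph formed by its pairs has a spanning forest with at least $w/2$ edges. Integrating from the leaves bounds the term by $C\varepsilon^{w/2}$. The moment is therefore at most $C\sum_{w\le s}(N\varepsilon^{1/2})^w$, which proves (12).

*Step 3: uniformity.* Take the maximum over a grid of mesh $N^{-3}$ in $(a,b)$. On the grid,

$$S_N(b-a)=\int\psi\,d(\widehat G_b-\widehat F_a)+Q^\circ(a,b)+O_*(N^{-1.2}).\tag{13}$$

The two explicit terms have bounded Lipschitz constants. The function $S_N$ jumps by $O(N^{-2})$ at each difference $Y_j-X_i$. By the same forest count, the number of differences in a fixed interval of length $O(N^{-3})$ is $O_*(1)$. So (13) holds uniformly over $|a|,|b|\le\varepsilon$.

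*Step 4: solving the equation.* Take $a=M(X)$ and $b=M(X)+R=M(Y)+R-T_0$. Outside an event of probability smaller than every power of $1/N$, (13) applies and $S_N(R)=O(N^{-2})$. That event does not affect our $O_*$ bounds.

The first term on the right of (13) is

$$-\{I+O_*(N^{-1/2})\}(R-T_0)+O_*(N^{-3/2}).$$

The second is $O_*(N^{-1})$, and differs from $Q^\circ\{M(X),M(Y)\}$ by $O_*(N^{-1/2})(R-T_0)$. It follows first that $R-T_0=O_*(N^{-1})$, and then that

$$I(R-T_0)=Q^\circ\{M(X),M(Y)\}+O_*(N^{-1.2}).$$

Replace $M(X)$ and $M(Y)$ by their linear terms in (6). This applies $\Pi$ to each variable of $k$, giving a bounded kernel $k^\Pi$, which is the kernel of $A_R$. Thus

$$U_N=\frac{\sqrt{mn}}N\sum_{i,j}c_ik^\Pi(\xi_i,\xi_j)+O_*(N^{-0.2})=O_*(1).$$

The diagonal sum tends to zero because $\sum c_i=0$. For any kernel in $\mathcal H\otimes\mathcal H$, the off-diagonal sum has second moment at most a constant times the squared $L^2$ norm of the kernel. For the kernel $g_r(x)g_s(y)$, the full sum is $W_N(g_r)Z_N(g_s)$. Approximating $k^\Pi$ by finite sums of such kernels gives the joint limit $W(A_RZ)$. $\square$

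### A.4 Proof of Theorem 2(b)

*The operator.* A log-concave $f$ has exponential tails, and $F(1-F)/f$ is bounded. By Bessel's inequality, $\sum_jH_{g_j}^2\le F(1-F)$. Hence (2) defines a nonnegative operator with finite trace.

Fix $h\in\mathcal H$, and let $v$ be the Lipschitz function with mean zero and $v'=-J'(F)H_h$. Integration by parts gives $\langle g,v\rangle=\langle g,Bh\rangle$ for $g\in\mathcal H$. Since $\psi'=J'(F)f$, it also gives

$$\langle\psi,v\rangle=-\int\psi'H_h\,dx=\langle\psi,h\rangle=0.$$

So $Bh=v$, and $\mathcal DBh=A_Rh$.

The function $\psi H_h^2/f$ vanishes at $\pm\infty$, because $H_h^2=o\{F(1-F)\}$ there. Integrating its derivative gives the Picone identity

$$\|h\|^2-\langle h,Bh\rangle=\int(h+\psi H_h/f)^2f .$$

The right side vanishes only if $H_h$ is proportional to $f$. Then $h$ is proportional to $\psi$, so $h=0$. Thus every $b_k<1$, and $c=\prod_k(1-b_k)^{1/2}>0$.

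*The Bayes rules.* Let $\pi_q$ be the prior (3), and let $\Pi_q$ project onto $\varphi_1,\dots,\varphi_q$. The posterior mean of $h_k$ is $b_kZ(\varphi_k)$, so the Bayes rule is $A_R\Pi_qZ$. Since $A_R=\mathcal DB$ vanishes on the null space of $B$,

$$\eta_q:=\|A_R(1-\Pi_q)\|_{\rm HS}^2\to0 .$$

The marginal likelihood ratio is

$$\bar\Lambda_q=\int\Lambda_h\,d\pi_q=\prod_{k\le q}(1-b_k)^{1/2}\exp\{b_kZ(\varphi_k)^2/2\}\ \ge\ c .$$

*Admissibility.* The argument is in the manner of Blyth (1951). Let $T$ satisfy the hypothesis of (4), and let $U$ be any subsequential limit as in Section A.2. By (9),

$$\tilde\rho(U,h)\le\rho(A_R,h)+\epsilon\tag{14}$$

for $h\in\mathcal H_0$.

Any Lipschitz $h\in\mathcal H$ can be approximated by members of $\mathcal H_0$, with $h$ and $h'$ both converging in $L^2(f)$. To do so, truncate, smooth, and correct the two linear constraints. The right side of (14) is continuous under this convergence. The left side is lower semicontinuous by Fatou's lemma. So (14) holds on the span of the $\varphi_k$.

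Put $U_R=W(A_RZ)$ and $U^{(q)}=W(A_R\Pi_qZ)$. The likelihood ratio depends on $Z$ alone, so $U^{(q)}$ is the posterior mean of $W(\mathcal Dh)$ given $(U,Z,W)$. Consequently

$$I\int\tilde\rho(U,h)\,d\pi_q=C_q+E\{\bar\Lambda_q(U-U^{(q)})^2\},$$

where $C_q$ is finite and free of $U$. For $U=U_R$, the last term equals $\eta_q$. Integrating (14) therefore gives

$$c\,E(U-U^{(q)})^2\le\eta_q+I\epsilon .$$

Let $q\to\infty$ to obtain $cE(U-U_R)^2\le I\epsilon$. Since $V=(U-U_R)/\sqrt I$, this is (4).

If $\epsilon=0$, every subsequential limit $U$ equals $U_R$. Then (9) rules out a strict improvement at any $h$. $\square$

### A.5 Proofs of Theorems 2(c) and 3

We use a version of Cohen's (1966) necessary condition for a linear estimate to be admissible.

**LEMMA A.2.** *Let $A$ be Hilbert–Schmidt, and define on $\mathcal G_0$*

$$\beta(\gamma,\tilde\gamma)=\langle(\mathcal D^*-A^*)\gamma,\,A^*\tilde\gamma\rangle .$$

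*If $\beta$ fails to be symmetric or fails to be nonnegative definite, then another Hilbert–Schmidt linear rule has strictly smaller risk than $A$ at every $h\in\mathcal H_0$.*

PROOF. Choose finitely many orthonormal $u_i\in\mathcal G_0$ on whose span the failure occurs. There is a matrix $\mathbf C$ with $\mathbf C+\mathbf C^T$ nonnegative definite and $\sum_{i,j}C_{ij}\beta(u_j,u_i)<0$. It can be taken skew-symmetric if symmetry fails, and symmetric of rank one otherwise.

Put $\omega_j=(\mathcal D^*-A^*)u_j$, and add to $AZ$ the term

$$\sum_{i,j}(\mathrm{Id}-e^{-t\mathbf C})_{ij}\,u_iZ(\omega_j).$$

The components of the bias along the $u_i$ are multiplied by the contraction $e^{-t\mathbf C}$, and its other components are unchanged. The variance term in (1) changes by $2t\sum C_{ij}\beta(u_j,u_i)+O(t^2)$. This is negative for small $t>0$ and does not depend on $h$. $\square$

PROOF OF THEOREM 2(c). Choose a nonzero smooth $\gamma$, supported in a compact interval where $\psi'<0$, and orthogonal to $1$, $\psi$ and $\psi'$. Then $\omega=(f\gamma)'/f$ lies in $\mathcal H$. So $\mathcal D^*\gamma=\omega$ and $H_\omega=f\gamma$. For $A=A_R$,

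$$\beta(\gamma,\gamma)\le\langle A_R\omega,\gamma\rangle=\int\psi'\gamma^2f<0 .$$

Apply Lemma A.2 and Theorem 1(b). $\square$

PROOF OF THEOREM 3. (a) Work under $f$, and put $\mathbf u=(1,0,\dots,0)^T$. By (6),

$$\widehat{\mathbf V}=\mathrm{diag}(I,1,\dots,1)+O_*(N^{-1/2}),\qquad \hat\eta-\widehat{\mathbf V}\mathbf u=N^{-1/2}Z_N\{\Pi(\mathbf g'-\psi\mathbf g)\}+O_*(N^{-1}).$$

Because of the truncation in (5), we may restrict to the event that $\widehat{\mathbf V}$ and $\hat\eta$ are close to their limits. On that event, for $j\ge2$, the $j$th component of $\widehat{\mathbf V}^{-1}\hat\eta$ is $N^{-1/2}Z_N(\mathcal D^*\gamma_j)+O_*(N^{-1})$. The first component of $\bar{\mathbf g}$ is $O_*(N^{-3/2})$, and the denominator in (5) is $I+O_*(N^{-1/2})$. Therefore

$$U_N=\sum_{j=2}^KZ_N(\mathcal D^*\gamma_j)W_N(\gamma_j)+O_*(N^{-1/2}),$$

and $T_G$ represents $A_GZ$.

(b) Suppose first that, for some $\tilde\gamma\in\Gamma$, the component $\gamma$ of $\mathcal D\mathcal D^*\tilde\gamma$ orthogonal to $\Gamma$ is nonzero. For $A=A_G$ we have $\beta(\gamma,\tilde\gamma)=\|\gamma\|^2$ and $\beta(\tilde\gamma,\gamma)=0$. So Lemma A.2 gives a better rule.

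Suppose instead that $q=K-1\ge3$. The vector $\mathbf z=\{Z(\mathcal D^*\gamma_j)\}_{j}$ is Normal with mean $\{\langle\gamma_j,\mathcal Dh\rangle\}_j$ and known covariance $\Sigma$.

This covariance is nonsingular. Indeed, $\mathcal D^*\gamma=0$ makes $(f\gamma)'$ a multiple of $f'$. By integrability $\gamma$ is then constant, and hence zero.

Following James and Stein (1961) and Berger (1976), put $s=\mathbf z^T\Sigma^{-2}\mathbf z$ and replace $\mathbf z$ by

$$\mathbf z-(q-2)\Sigma^{-1}\mathbf z/(1+s).$$

By Gaussian integration by parts, the expected squared error changes by

$$E\left[-2(q-2)\left\{\frac q{1+s}-\frac{2s}{(1+s)^2}\right\}+\frac{(q-2)^2s}{(1+s)^2}\right]\le-(q-2)^2E\frac1{1+s}<0 .$$

In either case, let $\widetilde T$ represent the better rule. Add to $T_G$ the difference $\widetilde T-T_G$, truncated to $[-N^{-3/4},N^{-3/4}]$. The result lies between $T_G$ and $\widetilde T$, and equals $\widetilde T$ with probability tending to one under $f$. So it also represents the better rule. $\square$

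### A.6 Proof of Theorem 4

Fix $L$. The class $\mathcal F_L$ is compact under locally uniform convergence of $\log p$ and its first two derivatives. On $\mathcal F_L$, this convergence implies convergence in $L^1$.

The information $I_p=\int\psi_p'p$ is continuous on $\mathcal F_L$. So is the Hodges–Lehmann variance $v_p=\{12(\int p^2)^2\}^{-1}$, and so is the Kolmogorov distance $s(p)$ from $p$ to the logistic location-scale family. By Cauchy–Schwarz, $v_p\ge1/I_p$, with equality exactly when $s(p)=0$.

Choose $\tau>0$ so that $v_p-1/I_p\le1/L$ when $s(p)\le2\tau$. Then choose $0<\kappa\le1/L$ so that $v_p-1/I_p\ge3\kappa$ when $s(p)\ge\tau$.

Take a linearly independent sequence of smooth compactly supported functions whose span is uniformly dense among such functions. Let $T_K$ be (5) using the first $K$ of them as moments, with sample medians in place of $M$. Its asymptotic variance factor is $1/I_{K,p}$. Here $I_{K,p}$ is the squared norm of the projection of $\psi_p$ on the centered moments. This is continuous in $p$ and increases to $I_p$. By Dini's theorem, we may fix $K$ with $1/I_{K,p}-1/I_p\le\kappa$ on $\mathcal F_L$.

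Uniformly on $\mathcal F_L$, both $R$ and $T_K$ are $O_*(N^{-1/2})$, and

$$\frac{mn}NE_pR^2\to v_p,\qquad\frac{mn}NE_pT_K^2\to\frac1{I_{K,p}}.$$

For $T_K$, this follows by Taylor expansion, the moment covariance being uniformly nonsingular by compactness. For $R$, the usual inversion of the Mann–Whitney statistic gives the Normal limit along every convergent sequence in $\mathcal F_L$. Its moments are bounded as in Step 1 of Section A.3. On the exceptional event, $|R|$ is at most twice the largest absolute sample quartile.

Let $\hat s$ be the distance $s$ computed from the empirical distribution of the $X_i$. It is invariant under shifts, and $\hat s-s(p)=O_*(N^{-1/2})$. Put $w(s)=\min\{1,(s/\tau-1)_+\}$ and

$$T=R+w(\hat s)^3(T_K-R).$$

By convexity, $T^2\le R^2+w(\hat s)^3(T_K^2-R^2)$. With $w=w\{s(p)\}$,

$$|w(\hat s)^3-w^3|\le C\{w^2|\hat s-s(p)|+|\hat s-s(p)|^3\}.$$

Consequently

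$$\frac{mn}N(E_pT^2-E_pR^2)\le w^3\frac{mn}N(E_pT_K^2-E_pR^2)+C(w^2N^{-1/2}+N^{-3/2}).\tag{15}$$

For large $N$, the first term on the right is at most $-\kappa w^3$. Maximizing over $w\ge0$ bounds the whole right side by $C'N^{-3/2}$.

Considering $s(p)\le2\tau$ and $s(p)>2\tau$ separately, (15) also gives

$$\frac{mn}NE_pT^2\le\frac1{I_p}+\frac1L+o(1),$$

uniformly on $\mathcal F_L$. The classes $\mathcal F_L$ are nested. Letting $L$ increase sufficiently slowly with $N$ gives one estimate with both properties.

For the last assertion, let $f$ be logistic. For each $h$, the densities $f_h$, recentered at their medians, eventually lie in one $\mathcal F_L$. The first property therefore gives the hypothesis of (4) with $\epsilon=0$. $\square$
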